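\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathcal R}
\newcommand{\n}{\mathbf n}
\newcommand{\vv}{\mathbf v}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{An H-theorem for the control of bounded confidence opinions through leaders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Boltzmann type control of Albi, Pareschi and Zanella, opinion leaders follow a feedback which mixes a radical aim, a target opinion, with a populistic one, the followers' mean opinion. This mean was known to reach the target when the leaders act linearly on all followers. We prove that it does so when the leaders have a bounded range of influence. The setting is the Fokker--Planck model on $\R^d$ with constant diffusion and nonnegative compromise functions of the distance. We assume that followers attract each other beyond some arbitrarily large distance, and that leaders are noiseless or interact linearly with each other. Then, for every positive noise of the followers, every mass of leaders and every positive weight of the radical aim, the mean converges to the target and all limit profiles are radially nonincreasing about it. The proof rests on a Lyapunov functional for the closed loop. For competing populations of leaders with a common control rate, the approach to equilibrium holds for all admissible coefficients if and only if the populations are equally populistic. On a bounded interval we remove the long range attraction and obtain approximate consensus at the target, for nonincreasing compromise functions, small noise, and noiseless leaders who are purely radical or sufficiently slow.
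\end{abstract}

\section{Introduction}

Kinetic equations describe how the opinions of a large population evolve under compromise and random fluctuations \cite{Tos}. A central question in their control is whether a small group of leaders can decide the outcome \cite{DMPW}. Albi, Pareschi and Zanella \cite{APZ} proposed a strategy which needs very little information. The leaders observe only the followers' mean opinion $m_F$, and an instantaneous control drives them towards $\psi w_d+(1-\psi)m_F$. Here $w_d$ is the target, and $\psi$ weighs the radical against the populistic behaviour.

It is shown in \cite{APZ} that $m_F\to w_d$ when the leader--follower compromise function is constant, because the equations for the means then close. Bounded confidence, where distant opinions are ignored, is studied there numerically, and so is the competition between leaders. Under bounded confidence the strategy can fail. Without noise, the followers may freeze into clusters which hear neither each other nor the leaders.

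Later results concern different situations. Leaders can enforce consensus in finite populations by using the individual opinions \cite{WCB}, or when all interactions are positive \cite{COP}. Optimal strategies for a stochastic leader are studied in \cite{ZDHSD}. Noise alone brings a finite bounded confidence population close to consensus \cite{SCH}, whereas the mean-field equation on the torus has phase transitions \cite{CGPS} and exhibits long-lived states with several clusters \cite{GGHPS}. With static leaders and an even periodic boundary condition, convergence to a steady state is proved in \cite{KPM} for large noise. The no-flux problem is explored numerically in \cite{GGSP}. We know of no result on the large time behaviour of the feedback of \cite{APZ} when the leaders have a bounded range.

In this paper we show that any positive amount of noise makes this feedback succeed. We work on $\R^d$ with constant diffusion. Followers must attract each other at very large distances, so that the population does not disperse, and are otherwise subject to an arbitrary bounded nonnegative compromise function of the distance. The leaders are noiseless or interact linearly with each other. Under these assumptions $m_F\to w_d$ for every $\psi>0$, however few the leaders are and however short their range is, and no fragmented state survives (Theorem \ref{thm:main}).

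The feedback is not a reciprocal interaction, so the usual free energy need not decrease. The main point is that the energy supplied by the leaders is at most a fraction $1-\psi$ of the energy dissipated by the followers, up to a constant. This gives an H-theorem for the closed loop. A second estimate shows that the followers cannot drift out of the leaders' reach to infinity. The limit is then identified by a version of the symmetry theorem of Carrillo, Hittmeir, Volzone and Yao \cite{CHVY}.

The paper is organized as follows. Section \ref{sec:model} presents the model and the main theorem. The H-theorem is proved in Section \ref{sec:H}, and the steady states are described in Section \ref{sec:steady}. In Section \ref{sec:multi} we consider competing leaders with a common control rate. Equal populism always leads to equilibrium, while any difference in populism allows perpetual oscillations. In Section \ref{sec:interval} we treat opinions in $[-1,1]$ without long range attraction, for nonincreasing compromise functions, small noise, and noiseless radical or slow leaders.

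\section{Fokker--Planck model of opinion control through leaders}\label{sec:model}

\subsection*{The controlled system}

Let $f(w,t)$, $w\in\R^d$, be the probability density of the followers, and let $g_1,\dots,g_M$ be the probability distributions of $M$ populations of leaders. Their means are $m_F$ and $m_1,\dots,m_M$. For a compromise function $P$ we write $K_P(z)=-P(|z|)z$. The system is
\begin{align}
&\partial_tf+\nabla\cdot\Big[\Big(K_P*f+\sum_{p=1}^M\rho_pK_{S_p}*g_p\Big)f\Big]=\theta\Delta f,\label{eq:F}\\
&\partial_tg_p+\nabla\cdot\Big[\Big(K_R*g_p-\frac\gamma2\big(w+m_p-2\psi_pw_p-2\mu_pm_F\big)\Big)g_p\Big]=\tilde\theta\Delta g_p.\label{eq:L}
\end{align}
The $p$-th population has strength $\rho_p>0$, target $w_p$, radical weight $\psi_p\in(0,1]$ and populistic weight $\mu_p=1-\psi_p$. The rate $\gamma>0$ is inversely proportional to the penalization of the control. The noise levels are $\theta>0$ and $\tilde\theta\ge0$. When $M=1$ we drop the index and write $m_L$ and $w_d$.

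Apart from the opinion space and a rescaling of the coefficients, this is the quasi invariant limit of \cite[Section 4]{APZ} with constant diffusion functions. The sign of the control term is the one given by the moment equations of that paper. We make the following assumptions.
\begin{itemize}
\item[(A1)] $P$ and the $S_p$ are bounded, measurable and nonnegative. Each $S_p$ has compact support and bounded variation, and is not almost everywhere zero.
\item[(A2)] There are $p_0,L>0$ such that $P\ge p_0$ on $[L,\infty)$.
\item[(A3)] $R\ge0$ and $K_R$ is Lipschitz. Either $\tilde\theta=0$ or $R$ is constant.
\end{itemize}
The sharp cutoff $S(r)=\chi(r\le\Delta)$ is allowed. With $L>2$, assumption (A2) puts no restriction on the interaction between two opinions of $[-1,1]$. It replaces the boundedness of the opinion space without favouring any opinion.

A \emph{solution} is a weak solution, weakly continuous in time, with locally bounded second moments, whose initial follower density has finite entropy. Existence is classical for Lipschitz kernels, and our statements apply to every solution. The drift in \eqref{eq:F} is square integrable with respect to $f$. Hence $\int|\nabla f|^2/f$ is locally integrable in time \cite[Section 7.4]{BKRS}, and the entropy can be differentiated by the usual chain rule \cite[Chapter 10]{AGS}. We write $d_1$ for the Wasserstein distance of order one.

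\begin{thm}\label{thm:main}
Assume (A1)--(A3) and $M=1$. For all $\theta,\rho,\gamma>0$, $\psi\in(0,1]$ and $w_d\in\R^d$, every solution satisfies
\[
\lim_{t\to\infty}m_F(t)=\lim_{t\to\infty}m_L(t)=w_d .
\]
The family $f(\cdot,t)$ is relatively compact for $d_1$. Each of its limit points as $t\to\infty$ is a steady state which is radially symmetric and nonincreasing about $w_d$. If moreover $S$ is bounded below by a positive constant near $0$, then
\begin{equation}\label{eq:cons}
\limsup_{t\to\infty}\int|w-w_d|f(w,t)\,dw\le C\sqrt\theta,
\end{equation}
where $C$ does not depend on $\theta$, on $\psi$ or on the initial data.
\end{thm}

\begin{rem}
The noise is essential. Let $\theta=\tilde\theta=0$, $d=1$ and $S(r)=\chi(r\le\Delta)$. Every consensus $\delta_m$ with $\psi|m-w_d|>\Delta$ is then stationary. If $P$ vanishes on $(\Delta,2]$ and $\psi|w_d|<1-\Delta$, so is the polarized state $\frac12(\delta_{-1}+\delta_1)$. Some long range attraction is needed as well. If $P$ and $S$ both have compact support, the right-hand side of \eqref{eq:gibbs} below is bounded away from zero and cannot be a probability density.
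\end{rem}

\subsection*{Reduction of the leaders' dynamics}

The means of the leaders solve
\begin{equation}\label{eq:means}
\dot m_p=\gamma(\psi_pw_p+\mu_pm_F-m_p).
\end{equation}
In the variable $z=w-m_p$, equation \eqref{eq:L} is autonomous, with drift $K_R*g_p-\frac\gamma2z$. If $\tilde\theta=0$, the variance decays at least like $e^{-\gamma t}$. If $R$ is constant, this is an Ornstein--Uhlenbeck equation. In both cases the centred profile is within $Ce^{-\gamma t/2}$ of $N_\tau$ in the distance $d_1$. Here $N_\tau$ is the centred Gaussian with covariance $\tau\,\mathrm{Id}$ and $N_0=\delta_0$. We have $\tau=0$ in the first case and $\tau=\tilde\theta/(R+\gamma/2)$ in the second.

Until the end of Section \ref{sec:steady} we assume that $\psi_p=\psi$ for all $p$, and we set $\mu=1-\psi$. This includes the case $M=1$. Let $\bar w$ and $y(t)$ be the arithmetic means of the $w_p$ and of the $m_p(t)$, and put $z_p=\psi(w_p-\bar w)$. By \eqref{eq:means},
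\begin{equation}\label{eq:y}
\dot y=\gamma(\psi\bar w+\mu m_F-y),\qquad |m_p-y-z_p|\le Ce^{-\gamma t}.
\end{equation}
Introduce the potentials
\[
W(z)=\int_0^{|z|}rP(r)\,dr,\qquad B_p(z)=\rho_p\int_{|z|}^\infty rS_p(r)\,dr,\qquad U=\sum_p(B_p*N_\tau)(\cdot-z_p).
\]
Then $\nabla W=-K_P$ and $\nabla B_p=\rho_pK_{S_p}$. Equation \eqref{eq:F} becomes
\begin{equation}\label{eq:red}
\partial_tf+\nabla\cdot\big((\vv+\zeta)f\big)=0,\qquad \vv=b-\theta\frac{\nabla f}f,\qquad b=-\nabla W*f+\nabla U(\cdot-y).
\end{equation}
The field $\zeta(w,t)$ accounts for the difference between $g_p$ and $N_\tau(\cdot-y-z_p)$. Since $\nabla B_p$ is bounded and of bounded variation,
\begin{equation}\label{eq:zeta}
\|\zeta(\cdot,t)\|_{L^\infty}\le C,\qquad\|\zeta(\cdot,t)\|_{L^1}\le Ce^{-\gamma t/2}.
\end{equation}
If the leaders start from these profiles, then $\zeta=0$.

\section{Main properties of the controlled dynamics}\label{sec:H}

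In this section the constants $C,c>0$ may depend on the parameters and on the initial data, but not on time.

\subsection*{The H-theorem}

The free energy of the followers and its dissipation are
\[
\F(f,y)=\theta\int f\log f+\frac12\int(W*f)f-\int U(\cdot-y)f,\qquad \D=\int|\vv|^2f.
\]
We also set $\RR^2=\int|\zeta|^2f$. As in the theory of dissipative systems \cite{Wil}, we add to $\F$ a term stored in the controller:
\[
\HH=\F(f,y)+\frac{|\dot y|^2}{2\gamma}.
\]

\begin{prop}\label{prop:H}
For almost every $t$,
\begin{equation}\label{eq:H}
\frac{d\HH}{dt}\le-\frac\psi2\big(\D+|\dot y|^2\big)+\big(\sqrt\D+|\dot y|\big)\RR .
\end{equation}
The variance $\Var f=\int|w-m_F|^2f$ is bounded, $\dot y\to0$, and $\int_0^\infty(\D+|\dot y|^2+\RR)\,dt<\infty$.
\end{prop}

\begin{proof}
Let $a=\int\nabla U(\cdot-y)f$ be the total force exerted by the leaders. It equals $\nabla_y\F$. Since $\nabla W$ is odd and $\int\nabla f=0$, it also equals $\int\vv f$, so that $|a|^2\le\D$. From \eqref{eq:y} and \eqref{eq:red},
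\begin{equation}\label{eq:dF}
\frac{d\F}{dt}=-\D-\int\vv\cdot\zeta f+a\cdot\dot y,\qquad \dot m_F=a+\int\zeta f,\qquad\ddot y=\gamma(\mu\dot m_F-\dot y).
\end{equation}
Therefore
\[
\frac{d\HH}{dt}=-\D+(1+\mu)\,a\cdot\dot y-|\dot y|^2+\int(\mu\dot y-\vv)\cdot\zeta f .
\]
As $(1+\mu)\,a\cdot\dot y\le(1-\frac\psi2)(\D+|\dot y|^2)$, we obtain \eqref{eq:H}.

By (A2) we have $W(z)\ge p_0(|z|^2-L^2)/2$. Comparison with a Gaussian gives $\int f\log f\ge-\frac d2\log\Var f-C$. Since $U$ is bounded, there is $C_0$ such that $\HH_0=\HH+C_0\ge1+c\Var f$. Next,
\[
\theta\|\nabla f\|_{L^1}\le\int(|\vv|+|b|)f\le\sqrt\D+C\sqrt{\HH_0}.
\]
H\"older's inequality, the embedding $W^{1,1}\subset L^{d/(d-1)}$ and \eqref{eq:zeta} give
\begin{equation}\label{eq:R}
\RR^2\le Ce^{-ct}\big(\sqrt\D+\sqrt{\HH_0}\big).
\end{equation}
By Young's inequality, $\dot\HH_0\le-\frac\psi4(\D+|\dot y|^2)+Ce^{-ct}\HH_0$. Gronwall's lemma shows that $\HH_0$ is bounded and that $\D+|\dot y|^2$ is integrable. By \eqref{eq:R}, both $\RR$ and $\RR^2$ are integrable. Finally $\dot y$ and $\ddot y$ belong to $L^2(0,\infty)$, hence $\dot y\to0$.
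\end{proof}

\subsection*{Boundedness of the mean opinion}

The potential $U$ is bounded, so $\HH$ does not control the distance between leaders and followers. A distant leader acts only on the tail of $f$, and may push the mean in the wrong direction. We show that this adverse force is bounded by $C\D$. The obvious bound $\sqrt\D$ would not suffice, since it is not known to be integrable.

\begin{prop}\label{prop:bdd}
The functions $m_F$ and $y$ are bounded on $[0,\infty)$.
\end{prop}

\begin{proof}
Let $\ell=|\bar w-m_F|$ and $\n=(\bar w-m_F)/\ell$. For $w,v\in\R^d$ and $s=\n\cdot(v-w)$, assumption (A2) gives $P(|w-v|)s\le p_0(s+L)+\|P\|_\infty s_+$. We integrate against $f(v)$ and use the bound on the variance. This yields
\begin{equation}\label{eq:drift}
\n\cdot b(w)\le-p_0\,\n\cdot(w-m_F)+C\qquad\text{whenever }\n\cdot(w-m_F)\ge0 .
\end{equation}
Fix $p$ and put $q=B_p*f\ge0$. Leaders of the $p$-th population placed at $z$ exert, in the direction $\n$, the force
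\[
\alpha(z)=\int\n\cdot\nabla B_p(w-z)f(w)\,dw=-\n\cdot\nabla q(z).
\]
Since $\theta\nabla f=(b-\vv)f$ and $B_p\ge0$, an integration by parts gives
\[
\theta\alpha(z)=\int B_p(w-z)\,\n\cdot(\vv-b)f\,dw\ge\int B_p(w-z)\big(-\n\cdot b-1-|\vv|^2\big)f\,dw .
\]
As $B_p$ has compact support, \eqref{eq:drift} provides $C_1$ such that
\begin{equation}\label{eq:force}
\alpha(z)\ge q(z)-C\D\qquad\text{whenever }\n\cdot(z-m_F)\ge C_1 .
\end{equation}

Let $N=N_\tau(\cdot-y-z_p)$. The contribution of the $p$-th population to $\n\cdot a$ is $\int\alpha N$. We have $y-m_F=\psi(\bar w-m_F)-\dot y/\gamma$, and thus $\n\cdot(y+z_p-m_F)\ge\psi\ell-C$. If $\tau=0$ and $\ell$ is large, \eqref{eq:force} gives $\int\alpha N\ge-C\D$.

If $\tau>0$, put $s=\n\cdot(z-y-z_p)$. Let $\phi(s)$ vanish for $s\le-\tau-1$, equal $1$ for $s\ge-\tau$, and be affine in between. For large $\ell$, \eqref{eq:force} holds on the support of $\phi$. Where $\phi<1$ we have $\n\cdot\nabla N=-sN/\tau\ge N$. Hence
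\[
\int\alpha N=\int\phi\,\alpha N+\int q\,\n\cdot\nabla\big((1-\phi)N\big)\ge\int(1-\phi')\,qN-C\D\ge-C\D .
\]
In both cases there is $\ell_0$ such that $\dot\ell=-\n\cdot\dot m_F\le C\D+\RR$ at almost every time when $\ell\ge\ell_0$. The right-hand side is integrable, so $\ell$ is bounded. By \eqref{eq:y}, so is $y$.
\end{proof}

\subsection*{Approach to equilibrium}

\begin{prop}\label{prop:limit}
The trajectory $(f(\cdot,t),y(t))$ is relatively compact, with the distance $d_1$ in the first component. Every limit point $(f_\infty,y_\infty)$ as $t\to\infty$ is a steady state, that is,
\begin{equation}\label{eq:gibbs}
f_\infty=\frac1Z\exp\Big(\frac{U(\cdot-y_\infty)-W*f_\infty}\theta\Big),\qquad y_\infty=\psi\bar w+\mu\int wf_\infty ,
\end{equation}
where $Z$ is a normalization constant.
\end{prop}

\begin{proof}
The second moments are bounded, which gives compactness. Let the limit be taken along $t_k\to\infty$. Choose $s_k\in[t_k,t_k+1]$ with $\D(s_k)\to0$. The speed of $f$ in the distance $d_1$ is at most $\sqrt\D+\RR$, and $\dot y\to0$. Hence $f_k=f(\cdot,s_k)$ and $y(s_k)$ have the same limit.

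The norms $\|\nabla f_k\|_{L^1}$ are bounded, so $f_k\to f_\infty$ in $L^1((1+|w|)dw)$. It follows that $b_kf_k\to b_\infty f_\infty$ in $L^1$, where $b_k$ and $b_\infty$ are the corresponding drifts. Since $\|\theta\nabla f_k-b_kf_k\|_{L^1}\le\sqrt{\D(s_k)}$, we get $\theta\nabla f_\infty=b_\infty f_\infty$. This is the first identity, because $b_\infty$ is the gradient of the locally Lipschitz function $U(\cdot-y_\infty)-W*f_\infty$. The second identity follows from $\dot y\to0$.
\end{proof}

\section{Steady state solutions}\label{sec:steady}

For kernels which are attractive at every distance, the radial symmetry of steady states was proved in \cite{CHVY} by continuous Steiner symmetrization \cite{Bro}. Our kernels may vanish on long intervals. We therefore give a direct proof, which is an infinitesimal form of that argument.

\begin{prop}\label{prop:sym}
Suppose that $U$ is radially symmetric and nonincreasing. Then every solution of \eqref{eq:gibbs} with finite second moment has $y_\infty=\bar w$, and $f_\infty$ is radially symmetric and nonincreasing about $\bar w$.
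\end{prop}

\begin{proof}
Translate the opinions so that $y_\infty=0$. Write $f=f_\infty$, and let $m$ be its mean. The function $f$ is continuous and positive, and it has Gaussian decay by (A2). Fix a unit vector $\n$ and write $w=(\xi,s)$ with $\xi\in\n^\perp$ and $s=\n\cdot w$.

For $h>0$, the set $\{s:f(\xi,s)>h\}$ is a countable union of disjoint bounded open intervals $J=(c_J-l_J,c_J+l_J)$, which we call layers. Let $\int\cdots dJ$ denote summation over these intervals followed by integration in $\xi$ and $h$. Then $\int(\int_J\varphi\,ds)\,dJ=\int\varphi f$ for $\varphi\ge0$.

The density $f$ takes the same value at both ends of a layer. By \eqref{eq:gibbs},
\begin{equation}\label{eq:layer}
U(\xi,c_J+l_J)-U(\xi,c_J-l_J)=\int\Phi(J,J')\,dJ',
\end{equation}
where
\[
\Phi(J,J')=\int_J\int_{J'}\partial_sW(\xi-\xi',s-s')\,ds'ds .
\]
We multiply \eqref{eq:layer} by $c_J$ and integrate. The integrals converge absolutely, since $|c_J|\int_J(1+|w|)\,ds\le\int_J(1+|w|)^2ds$. The left-hand side gives a nonpositive quantity, by the assumption on $U$. As $\Phi$ is antisymmetric, we find
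\begin{equation}\label{eq:sign}
\iint(c_J-c_{J'})\,\Phi(J,J')\,dJ\,dJ'\le0 .
\end{equation}

Let $\eta=c_J-c_{J'}>0$, and let $T$ be the convolution of the indicator functions of $(-l_J,l_J)$ and $(-l_{J'},l_{J'})$. Then
\[
\Phi(J,J')=\int_0^\infty zP\Big(\sqrt{|\xi-\xi'|^2+z^2}\Big)\big[T(z-\eta)-T(z+\eta)\big]\,dz .
\]
The bracket is nonnegative, because $T$ is even and nonincreasing on $[0,\infty)$. It is positive for $z$ slightly smaller than $l_J+l_{J'}+\eta$. Thus the integrand in \eqref{eq:sign} is nonnegative. By (A2) it is positive if $c_J\ne c_{J'}$ and $l_{J'}\ge L$.

Since $f$ is continuous and positive, the layers with $l_{J'}\ge L$ have positive measure. Hence almost all layers have the same centre $c$. This means that $f(\xi,\cdot)$ is symmetric and nonincreasing about $c$ for every $\xi$, and necessarily $c=\n\cdot m$. As $\n$ is arbitrary, $f$ is radially symmetric and nonincreasing about $m$.

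It follows that $U=\theta\log(Zf)+W*f$ is symmetric about $m$ as well as about $0$. It is therefore invariant under translation by $2m$. But $U$ is not zero and tends to zero at infinity, so $m=0=y_\infty$. The second identity in \eqref{eq:gibbs} and $\psi>0$ give $y_\infty=\bar w$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $M=1$ we have $y=m_L$ and $\bar w=w_d$, and $U=B*N_\tau$ is radially nonincreasing. Propositions \ref{prop:limit} and \ref{prop:sym} give everything except \eqref{eq:cons}.

Let $f$ be a limit point, and take $w_d=0$. Testing $\theta\nabla f=bf$ against $w$ gives
\[
\frac12\iint P(|w-v|)|w-v|^2f(w)f(v)\,dw\,dv+\int(-w\cdot\nabla U)f=d\,\theta .
\]
Both integrands are nonnegative. The half-space $\{v\cdot w\le0\}$ has mass $1/2$, and there $|w-v|\ge|w|$. Hence $\int_{|w|\ge L}|w|^2f\le C\theta$.

Next, $-w\cdot\nabla U\ge c|w|^2$ on some ball $|w|\le r_0$. For $\tau=0$ this is the hypothesis on $S$. For $\tau>0$ it follows from
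\[
-w\cdot\nabla U(w)=\rho\,e^{-|w|^2/2\tau}\int S(|z|)\,(w\cdot z)\sinh(w\cdot z/\tau)\,N_\tau(z)\,dz .
\]
Thus $\int_{|w|\le r_0}|w|^2f\le C\theta$. Since $f$ is radially nonincreasing, this implies $f\le C\theta$ for $|w|\ge r_0$. Altogether $\int|w|^2f\le C\theta$, and \eqref{eq:cons} follows.
\end{proof}

\section{Multiple leaders populations}\label{sec:multi}

The H-theorem used only that all populations respond to $m_F$ in the same way. This condition is sharp.

\begin{thm}\label{thm:multi}
Let $M\ge2$ and $\psi_1,\dots,\psi_M\in(0,1]$ in \eqref{eq:F}--\eqref{eq:L}.
\begin{itemize}
\item[(i)] Suppose that the $\psi_p$ are all equal and that (A1)--(A3) hold. Then every solution has bounded means, $\dot m_p\to0$ for all $p$, and all its limit points are steady states.
\item[(ii)] Suppose that $\psi_1<\psi_2$. Let $d=1$, $P\equiv R\equiv1$ and $\tilde\theta=0$. There are $\gamma$, $\rho_p$, $w_p$ and nonincreasing Lipschitz functions $S_p$ with compact support such that, for all small $\theta>0$, the following holds. Some solutions have bounded means, but $m_F$ has no limit and $\dot m_1\not\to0$.
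\end{itemize}
\end{thm}

\begin{proof}
Part (i) was proved in Section \ref{sec:H}. For (ii), choose positive numbers with
\[
\rho_2+\gamma<\rho_1<\rho_2\psi_2/\psi_1,\qquad\rho_1+\rho_2\le1/4,
\]
and define two targets by $\psi_1w_1=3/2$ and $\rho_2\psi_2w_2=-\rho_1/2$. Let $k$ be the odd function with $k(r)=\min\{r,(2-r)_+\}$ for $r\ge0$. Put $S_1(r)=k(r)/r$ and $S_2(r)=S_1(r/\Lambda)$, with $\Lambda$ to be fixed. The other populations, if any, have $S_p=S_1$, $w_p=0$ and total strength at most $\varepsilon\le1/4$.

Start from $g_p=\delta_{\psi_pw_p}$ and from any admissible $f$ with mean $1$ and variance at most $\varepsilon^2$. Then $g_p=\delta_{m_p}$ with
\[
m_p=\psi_pw_p+\mu_pn,\qquad\dot n=\gamma(m_F-n),\qquad n(0)=0 .
\]
The total force of the leaders is $\frac12$-Lipschitz in $w$, so $\frac d{dt}\Var f\le-\Var f+2\theta$. For $\theta\le\varepsilon^2/2$ the variance stays below $\varepsilon^2$. As long as $|m_2-m_F|\le\Lambda$, we obtain
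\begin{equation}\label{eq:planar}
\dot m_F=\rho_1\Big[k\big(\tfrac32+\mu_1n-m_F\big)-\tfrac12\Big]+\rho_2(\mu_2n-m_F)+\eta(t),\qquad|\eta|\le2\varepsilon .
\end{equation}
Without its first and last terms, which are bounded, this gives a linear system for $X=(m_F,n)$ with trace $-\rho_2-\gamma<0$ and determinant $\gamma\rho_2\psi_2>0$. Hence $X$ is bounded independently of $\Lambda$ and $\varepsilon$. We fix $\Lambda$ so large that \eqref{eq:planar} holds for all times.

For $|X|\le1/4$ the system reads $\dot X=\mathsf AX+(\eta,0)$, with
\[
\mathsf A=\begin{pmatrix}\rho_1-\rho_2&\rho_2\mu_2-\rho_1\mu_1\\ \gamma&-\gamma\end{pmatrix}.
\]
The trace $\rho_1-\rho_2-\gamma$ and the determinant $\gamma(\rho_2\psi_2-\rho_1\psi_1)$ are positive. So there is a positive definite quadratic form $Q$ with $\frac d{dt}Q(X)\ge|X|^2-C\varepsilon|X|$ in this disc. For small $\varepsilon$, a fixed level ellipse of $Q$ inside the disc cannot be crossed inwards. Thus $|X(t)|\ge c_0$ for all $t$, with $c_0>0$ independent of $\varepsilon$.

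Suppose that $m_F-n\to0$. Then $\dot m_F=G(m_F)+\eta+o(1)$, where
\[
G(m)=\rho_1\big[k(\tfrac32-\psi_1m)-\tfrac12\big]-\rho_2\psi_2m .
\]
Since $G(0)=0$ and $G'\le\rho_1\psi_1-\rho_2\psi_2<0$, we get $\limsup|X|\le C\varepsilon$. For small $\varepsilon$ this is a contradiction. Hence $\dot m_1=\mu_1\gamma(m_F-n)$ does not tend to zero. If $m_F$ had a limit, $n$ would have the same one, so $m_F$ has no limit.
\end{proof}

The simulations of \cite{APZ} with two opposite populations and constant compromise functions show a centrist electorate, in the spirit of Hotelling's model. The same holds under bounded confidence if the leaders are populistic enough.

\begin{cor}
Assume (A1)--(A3) with $d=1$ and $M=2$. Let the two populations have the same $\rho$, the same $\psi$ and $S(r)=\chi(r\le\Delta)$. If $\psi|w_1-w_2|\le\Delta$, then every solution satisfies
\[
m_F\to\bar w=\tfrac12(w_1+w_2),\qquad m_p\to\bar w+\psi(w_p-\bar w).
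\]
All limit profiles of the followers are symmetric and nonincreasing about $\bar w$.
\end{cor}

\begin{proof}
Let $z=\psi|w_1-w_2|/2$. The even function $B(w-z)+B(w+z)$ is clearly nonincreasing for $w\ge z$. For $0<w<z$ its derivative is $-2\rho w$, because $2z\le\Delta$. Convolution with $N_\tau$ preserves these properties, so Propositions \ref{prop:limit} and \ref{prop:sym} apply.
\end{proof}

\section{Opinions in a bounded interval}\label{sec:interval}

We now pose \eqref{eq:F} on $I=[-1,1]$ with no-flux boundary conditions, and we drop (A2). We take $M=1$ and $\tilde\theta=0$, and keep \eqref{eq:L} on $\R$. The boundary exerts a force on the followers, so the formula for $\dot m_F$ in \eqref{eq:dF} is lost. This is why the next result restricts the speed of populistic leaders.

\begin{thm}\label{thm:int}
Assume (A1) and (A3) in this setting. Let $P$ and $S$ be nonincreasing, Lipschitz near $0$ and positive at $0$. Let $\rho>0$, $\psi\in(0,1]$ and $|w_d|<1$. There are $\theta_0,C>0$, depending only on $P,S,\rho,\psi,w_d$, such that the following holds for $0<\theta\le\theta_0$.
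\begin{itemize}
\item[(i)] If $\mu\gamma\le e^{-C/\theta}$, every solution satisfies \eqref{eq:cons}.
\item[(ii)] If $\psi=1$, then for every $\gamma>0$ there is a unique steady state, and $f(\cdot,t)$ converges to it exponentially fast in $L^1(I)$ for every solution.
\end{itemize}
\end{thm}

By \eqref{eq:y}, $y(t)$ approaches $[\psi w_d-\mu,\psi w_d+\mu]\subset(-1,1)$. We fix a compact neighbourhood of this interval in $(-1,1)$ and let $y$ range over it. Below, $\theta$ is small and the constants do not depend on $\theta$ or $y$.

We may set $P=0$ on $(2,\infty)$. We write $A(z)=\int_{|z|}^\infty rP(r)\,dr=A(0)-W(z)$ and extend densities by zero outside $I$. Fix $\delta>0$ so small that $[y-2\delta,y+2\delta]\subset I$, that $P$ and $S$ are positive and Lipschitz on $[0,2\delta]$, and that on $[-2\delta,2\delta]$
\begin{equation}\label{eq:delta}
0\le-A''\le P(0),\qquad\inf(-A'')+\inf(-B'')>P(0).
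\end{equation}

\subsection*{Concentration of approximate steady states}

We use the method of moving planes in integral form \cite{CLO}. The reflected density may exceed $f$ beyond the leaders, because of the boundary. We therefore compare the two only up to $y$, and show that the followers gathered near $y$ outweigh this error.

\begin{prop}\label{prop:conc}
There is $C_1$ with the following property. Let $r\in C^1(\R)$ with $\varepsilon=\|r'\|_\infty\le e^{-C_1/\theta}$. Let $f$ be a probability density proportional to $e^{u/\theta}$ on $I$, where
\[
u=\hat u+B(\cdot-y),\qquad\hat u=A*f+r .
\]
Then $\int|x-y|f(x)\,dx\le C\sqrt\theta$.
\end{prop}

\begin{proof}
We have $\hat u\in C^1(\R)$ and $f\ge e^{-C/\theta}$ on $I$. We test $\theta f'=u'f$ against $x-y$. The boundary terms have a favourable sign, and we get
\begin{equation}\label{eq:virial}
\frac12\iint P(|x-x'|)|x-x'|^2f(x)f(x')\,dx\,dx'+\rho\int S(|x-y|)|x-y|^2f\,dx\le\theta+2\varepsilon\le3\theta .
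\end{equation}
Write $x^\lambda=2\lambda-x$ and $D_\lambda(x)=u(x)-u(x^\lambda)$. For $\lambda\le x\le y$ the contribution of $B$ to $D_\lambda(x)$ is nonnegative. Call $\lambda\in[-1,y-\delta]$ \emph{good} if $f(x)\ge f(x^{\lambda'})$ whenever $-1\le\lambda'\le\lambda$ and $\lambda'\le x\le y$. The value $-1$ is good. We claim that every good $\lambda$ satisfies
\begin{equation}\label{eq:claim}
D_\lambda\ge c\ \text{ on }[y-\tfrac\delta2,y],\qquad\hat u(x)-\hat u(x^\lambda)\ge e^{-C/\theta}(x-\lambda)\ \text{ on }[\lambda,y-\tfrac\delta4].
\end{equation}

Let $\lambda$ be good. Then $f$ is nondecreasing on $(-\infty,\lambda]$. Put $h=f(y^\lambda)$. Since $f\ge h$ on $[\lambda-\delta,\lambda]$, \eqref{eq:virial} gives $h\le C\sqrt\theta$. For $X=x-\lambda\ge0$ and $X'=x'-\lambda\ge0$ set
\[
k(x,x')=A(X-X')-A(X+X')=2XX'\int_0^1P\Big(\sqrt{(X-X')^2+4tXX'}\Big)dt .
\]
Thus $0\le k\le A(0)$, and $k/X'$ is nonincreasing in $X'$ for $X'\ge X$. Moreover $k\ge cXX'$ if $X,X'\le2$ and $|x-x'|\le\delta$. We have
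\[
A*f(x)-A*f(x^\lambda)=\int_\lambda^\infty k(x,x')\big[f(x')-f(x'^\lambda)\big]dx' .
\]
For $x'\ge y$ the value $f(x'^\lambda)$ is at most $h$, and it vanishes if $X'>2$. Hence
\begin{equation}\label{eq:gainloss}
\hat u(x)-\hat u(x^\lambda)\ge\int_\lambda^yk(x,x')\big[f(x')-f(x'^\lambda)\big]dx'-h\int_y^{\lambda+2}k(x,x')\,dx'-2\varepsilon X,
\end{equation}
and the first integrand is nonnegative. On $[y-\frac\delta2,y]$ this gives $D_\lambda\ge B(\delta/2)-B(\delta)-C\sqrt\theta\ge c$, which is the first half of \eqref{eq:claim}.

It follows that $f(x')-f(x'^\lambda)\ge(e^{c/\theta}-1)h$ on $[y-\frac\delta4,y]$. Now let $x\in[\lambda,y-\frac\delta4]$. By the monotonicity of $k/X'$, the maximum of $k(x,\cdot)$ on $[y,\lambda+2]$ is at most $C$ times its minimum on $[y-\frac\delta4,y]$. So the second term in \eqref{eq:gainloss} is at most half of the first. On $[\lambda,y]$ we also have $f(x')-f(x'^\lambda)\ge e^{-C/\theta}\min\{D_\lambda(x')_+,1\}$. Therefore
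\begin{equation}\label{eq:prop}
\hat u(x)-\hat u(x^\lambda)\ge X\Big(e^{-C/\theta}\int_{[\lambda,y]\cap[x-\delta,x+\delta]}X'\min\{D_\lambda(x')_+,1\}\,dx'-2\varepsilon\Big).
\end{equation}

Suppose that $D_\lambda\ge\kappa X$ on $[x_0,y]$, where $\lambda\le x_0\le y-\frac\delta2$ and $\kappa\le\frac12$. This holds for $x_0=y-\frac\delta2$ with a constant $\kappa$. Let $\max\{\lambda,x_0-\frac\delta2\}\le x\le y-\frac\delta4$ and $\bar x=\max\{x,x_0\}$. In \eqref{eq:prop} we keep only $x'\in[\bar x+\frac\delta8,\bar x+\frac\delta4]$, and find
\[
D_\lambda(x)\ge\hat u(x)-\hat u(x^\lambda)\ge(e^{-C/\theta}\kappa-2\varepsilon)X .
\]
At most $4/\delta+1$ such steps reach $x=\lambda$. If $C_1$ is large, the term $2\varepsilon$ can be absorbed at each step. This proves \eqref{eq:claim}.

Since $\hat u$ is $C^1$, the quotient $(\hat u(x)-\hat u(x^\lambda))/(x-\lambda)$ is continuous in $(\lambda,x)$ up to $x=\lambda$. So \eqref{eq:claim} implies $D_{\lambda'}\ge0$ on $[\lambda',y]$ for $\lambda'$ slightly larger than $\lambda$, and the set of good values is relatively open. It is also closed, because the inequality $D_\lambda\ge0$ passes to the limit. Hence $y-\delta$ is good, and $f\le f(y-2\delta)\le C\sqrt\theta$ on $[-1,y-2\delta]$. The same argument applies on the right of $y$. On $[y-2\delta,y+2\delta]$ we conclude by \eqref{eq:virial}.
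\end{proof}

\subsection*{A global logarithmic Sobolev inequality}

For a probability density $f$ on $I$, let $\Gamma f$ be the probability density proportional to $\exp((A*f+B(\cdot-y))/\theta)$. Write $H(f|g)=\int f\log(f/g)$. We use three classical facts, for which see \cite{BGL}. Pinsker's inequality states that $\|f-g\|_{L^1}^2\le2H(f|g)$. By the Holley--Stroock lemma, a density $g\propto e^V$ on $I$ satisfies $H(f|g)\le Ce^{\operatorname{osc}V}\int|(\log(f/g))'|^2f$. By the Brascamp--Lieb inequality, a density $g\propto e^V$ on an interval, with $V''\le-\beta<0$, has variance at most $1/\beta$. The idea of deducing a logarithmic Sobolev inequality from the stability of the fixed point of $\Gamma$ is used in \cite{MR}.

\begin{prop}\label{prop:LSI}
The map $\Gamma$ has a unique fixed point $f_y$. It minimizes $\F(\cdot,y)$, and every probability density $f$ on $I$ satisfies
\[
e^{-C/\theta}\|f-f_y\|_{L^1}^2\le\F(f,y)-\F(f_y,y)\le e^{C/\theta}\D .
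\]
\end{prop}

\begin{proof}
Expanding the quadratic term of $\F$ gives, for densities with finite entropy,
\begin{equation}\label{eq:expand}
\F(g,y)-\F(f,y)=\theta H(g|\Gamma f)-\theta H(f|\Gamma f)-\frac12\int(g-f)\,A*(g-f).
\end{equation}
Take $g=f+s(\Gamma f-f)$ with $s=\theta/(2A(0))$. The convexity of $H$ and Pinsker's inequality give
\begin{equation}\label{eq:lower}
\F(f,y)-\inf\F(\cdot,y)\ge c\,\theta^2H(f|\Gamma f).
\end{equation}
A minimizer $f_y$ exists by lower semicontinuity, and by \eqref{eq:lower} it is a fixed point.

Let $f_1$, $r$ and $\varepsilon$ be as in Proposition \ref{prop:conc}, and put $f_0=f_y$. We show that
\begin{equation}\label{eq:stab}
\|f_1-f_0\|_{L^1}\le C\varepsilon/\theta .
\end{equation}
Let $u_0,u_1$ be the potentials of $f_0,f_1$, and let $\omega=u_1-u_0=A*(f_1-f_0)+r$. For $s\in[0,1]$, let $f_s$ be the probability density on $I$ proportional to $\exp((u_0+s\omega)/\theta)$. For bounded $\varphi$,
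\begin{equation}\label{eq:cov}
\int\varphi\,(f_1-f_0)=\frac1{2\theta}\int_0^1\!\!\iint(\varphi(x)-\varphi(x'))(\omega(x)-\omega(x'))f_s(x)f_s(x')\,dx\,dx'\,ds .
\end{equation}
By Proposition \ref{prop:conc}, $u_0+s\omega$ is within $C\sqrt\theta$ of $(A+B)(\cdot-y)$ on $I$, up to an additive constant. So $f_s$ has mass at most $e^{-c/\theta}$ outside $J=[y-\delta,y+\delta]$.

Split $f_0$ and $f_1$ into their parts inside and outside $J$. By \eqref{eq:delta}, on $J$ the potential $u_0+s\omega$ is the sum of a function with second derivative at most $-\beta$, for a fixed $\beta>P(0)$, and a function with oscillation $o(\theta)$. The normalized restriction of $f_s$ to $J$ therefore has variance at most $(1+o(1))\theta/\beta$.

Let $N_J=\sup_J|\omega'|$ and $N_I=\sup_I|\omega'|$. For $z\in J$, the function $\varphi=A'(z-\cdot)$ is bounded, and it is $P(0)$-Lipschitz on $J$. Then \eqref{eq:cov} gives
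\[
N_J\le\varepsilon+\big(P(0)/\beta+o(1)\big)N_J+e^{-c/\theta}N_I,
\]
so that $N_J\le C(\varepsilon+e^{-c/\theta}N_I)$. With general $|\varphi|\le1$, \eqref{eq:cov} gives $\|f_1-f_0\|_{L^1}\le C\theta^{-1}(N_J+e^{-c/\theta}N_I)$. Finally $N_I\le\varepsilon+C\|f_1-f_0\|_{L^1}$. These three bounds imply \eqref{eq:stab}.

For an arbitrary $f$, take $f_1=\Gamma f$ and $r=A*(f-\Gamma f)$, so that $\varepsilon\le C\|f-\Gamma f\|_{L^1}$. If $\varepsilon\le e^{-C_1/\theta}$ we use \eqref{eq:stab}, and otherwise the bound $\|f-f_y\|_{L^1}\le2$. In both cases
\[
\|f-f_y\|_{L^1}^2\le e^{C/\theta}\|f-\Gamma f\|_{L^1}^2\le2e^{C/\theta}H(f|\Gamma f).
\]
This gives uniqueness and, with \eqref{eq:lower}, the first inequality. With $g=f_y$ in \eqref{eq:expand} it gives $\F(f,y)-\F(f_y,y)\le e^{C/\theta}H(f|\Gamma f)$. Since $\D=\theta^2\int|(\log(f/\Gamma f))'|^2f$, the Holley--Stroock lemma gives the second inequality.
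\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:int}]
For large $t$ let $\mathcal E(t)=\F(f,y)-\F(f_y,y)$. Both $\F(f,\cdot)$ and $\min_f\F(f,\cdot)$ are $C$-Lipschitz. The first identity in \eqref{eq:dF} remains true on $I$. We have $\|f\|_{L^\infty}\le C(1+\sqrt\D)/\theta$, so \eqref{eq:zeta} gives $\RR^2\le C'e^{-\gamma t/2}(1+\sqrt\D)$. Here $C'$ may depend on $\theta$ and on the data. By Proposition \ref{prop:LSI},
\[
\dot{\mathcal E}\le-\tfrac12\D+C|\dot y|+C'e^{-\gamma t/2}\le-e^{-C/\theta}\mathcal E+C|\dot y|+C'e^{-\gamma t/2}.
\]
By \eqref{eq:y}, $\limsup|\dot y|\le2\mu\gamma$. Hence $\limsup\|f-f_y\|_{L^1}^2\le e^{C/\theta}\mu\gamma$. This is at most $\theta$ if the constant in (i) is large enough. Proposition \ref{prop:conc} then gives $\limsup\int|x-y|f\le C\sqrt\theta$. Since
\[
\dot y=-\gamma\psi(y-w_d)+\gamma\mu(m_F-y),
\]
we get $\limsup|y-w_d|\le C\sqrt\theta/\psi$. This proves (i).

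If $\psi=1$, then $|m_L-w_d|\le C'e^{-\gamma t}$. We may take $y\equiv w_d$ in \eqref{eq:red} without affecting \eqref{eq:zeta}. Then $\mathcal E$ decays exponentially, and so does $\|f-f_{w_d}\|_{L^1}$. This proves (ii).
\end{proof}

\section{Conclusions}

On the whole space, under (A1)--(A3), the feedback of \cite{APZ} admits a Lyapunov functional whenever its radical weight is positive. With any positive noise among the followers, it steers their mean exactly to the target and leaves a single peaked profile, although the leaders observe only the mean and reach only their neighbours. For competing leaders with a common control rate, the approach to equilibrium is guaranteed precisely when they are equally populistic.

Several questions remain open. On $\R^d$ we have not proved a rate of convergence or the uniqueness of the limit profile. On the interval, populistic leaders with $\mu\gamma>e^{-C/\theta}$ are not covered. Finally, the proofs use constant diffusion. They do not apply to the diffusion function $1-w^2$ of the simulations in \cite{APZ}, nor to the Boltzmann equation before the quasi invariant limit.

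\end{document}
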